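# SOFTMAX TRANSFORMERS OF WIDTH ONE ARE OPTIMALLY SUCCINCT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case cost of converting a fixed-precision softmax transformer into a finite automaton, up to a logarithmic term in the top exponent. For a binary alphabet and dense description length $S$, the cost is $2^{2^{S/23\pm O(\log S)}}$ states for DFAs and $2^{2^{S/33\pm O(\log S)}}$ states for NFAs. The best previous lower bound was $2^{2^{\Omega(S^{1/3})}}$. Our witnesses have width one, a single head per layer, and no positional encodings. They use two layers against DFAs and three against NFAs. With one layer fewer, or one letter fewer, the cost is only singly exponential. A second construction, of width five, gives $2^{2^{\Omega(S)}}$ at the same depths under average-hard attention and under any faithful rounding, including exact arithmetic. Finally, nonemptiness is NP-complete for one layer, PSPACE-complete for two, and NEXP-complete for three.

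## 1 INTRODUCTION

How many states may an automaton need to imitate a transformer that is written down in $S$ bits? We answer this question for causally masked softmax transformers with fixed-point arithmetic.

Bergsträßer et al. (2026) established a doubly exponential gap for unique-hard attention, and Anonymous (2026) established one for softmax. The latter paper forces $2^{2^n}$ NFA states with four letters, 29 layers, hidden dimension $10n+38$, and precision $12n+78$. Its lower bound is therefore $2^{2^{\Omega(S^{1/3})}}$, while its simulation gives the upper bound $2^{2^{O(S)}}$. We close this gap and find the smallest architectures that exhibit doubly exponential growth (Table 1).

**Succinctness over automata.** We force $2^{2^n}$ states with two letters, width one, and precision $n+2\log n+O(1)$ (Theorem 5). Two layers, with 23 parameters in all, suffice against DFAs. Three layers, with 33 parameters, suffice against NFAs. With 32-bit arithmetic, these networks already require at least $2^{18641}$ states. No choice of depth and width improves the leading constants $1/23$ and $1/33$ (Theorem 8). These constants belong to the dense encoding of Anonymous (2026). The order $\Theta(S)$ of the top exponent is unaffected by constant-factor changes of encoding.

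| Depth | Worst-case DFA states | Worst-case NFA states | Nonemptiness |
|---|---|---|---|
| 1 | $2^{O(S)}$ | $2^{O(S)}$ | NP-complete |
| 2 | $2^{2^{S/23\pm O(\log S)}}$ | $2^{O(S)}$ | PSPACE-complete |
| 3 | $2^{2^{S/33\pm O(\log S)}}$ | $2^{2^{S/33\pm O(\log S)}}$ | NEXP-complete |

Table 1: **The first three depths behave differently.** State bounds are for a binary alphabet. For nonemptiness, the alphabet is part of the input.

**Succinctness over logic.** The same witnesses raise the lower bounds for C-RASP$_+$ programs and LTL formulas from $2^{\Omega(S^{1/3})}$ to $2^{\Omega(S)}$ (Corollary 12).

**Nonemptiness.** Anonymous (2026) proves NEXP-completeness at an unspecified constant depth and polynomial width. We obtain it with three layers, constant width, and a fixed alphabet. Two layers do not suffice unless PSPACE $=$ NEXP (Theorem 13).

**Proof strategy.** Comparing two $n$-bit keys coordinate by coordinate costs width $n$. We use a prefix count in place of that comparison. On a suitable range of lengths, every nonzero attention coefficient rounds to one grid unit, so attention computes exact sums. The first layer uses this to assign addresses. In the second, the underflow threshold of the exponential selects all addresses up to a cutoff chosen by the query. The number of selected positions reveals one stored bit. A third layer combines exponentially many such queries, which defeats nondeterminism.

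## 2 PRELIMINARIES

Let $[m]\coloneqq\{1,\ldots,m\}$, let $\log$ have base two, and let $\mathbb 1\{P\}$ be the indicator of $P$. The $i$-th symbol of a word $w$ is $w_i$.

### 2.1 Language representations

The least numbers of states of a DFA and an NFA for a language $X$ are $\mathrm{dfa}(X)$ and $\mathrm{nfa}(X)$. Both are infinite if $X$ is not regular. A transformer $T$ has language $L(T)$ and description length $|T|$.

We measure $|T|$ as in Anonymous (2026). Each entry of a matrix, bias, or embedding is a *parameter* and costs $p$ bits, even if it is zero. A binary header gives the dimensions, depth, and number format.

**Definition 1 (Worst-case state complexity).** Let $\mathsf D(S)$ and $\mathsf N(S)$ be the maxima of $\mathrm{dfa}(L(T))$ and $\mathrm{nfa}(L(T))$ over all transformers $T$ over $\{0,1\}$ with $|T|\le S$.

### 2.2 Fixed-precision softmax transformers

We adopt the model of Anonymous (2026), which follows the $(1,1)$-precision convention of Yang et al. (2026).

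**Numerical representation.** For integers $p>s\ge1$, put
$$Q\coloneqq2^s,\qquad \delta\coloneqq1/Q,\qquad A\coloneqq2^{p-s-1},\qquad \mathbb F_{p,s}\coloneqq\delta\mathbb Z\cap[-A,A).$$
All parameters lie on this grid. The map $\mathrm{round}$ rounds to the grid, either downward or to nearest with a fixed tie rule, and clips at the endpoints. Our results hold for both quantizers. For algorithmic statements, the tie rule must be computable in polynomial time.

**Attention and layers.** Position $0$ carries a marker BOS outside the alphabet $\Sigma$, and position $i\ge1$ carries $w_i$. Their embeddings are the vectors $\mathbf h_i^0\in\mathbb F_{p,s}^d$. Layer $\ell$ obtains $\mathbf q_i,\mathbf k_i,\mathbf v_i$ from $\mathbf h_i^{\ell-1}$ by affine maps. For the *visible* positions $0\le j\le i$, it computes
$$S_{ij}\coloneqq\mathrm{round}(\langle\mathbf q_i,\mathbf k_j\rangle),\qquad U_{ij}\coloneqq\mathrm{round}(e^{S_{ij}}),\qquad Z_i\coloneqq\sum_{j\le i}U_{ij},$$
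$$\alpha_{ij}\coloneqq\mathrm{round}(U_{ij}/Z_i),\qquad \mathbf c_i\coloneqq\mathrm{round}\Big(\sum_{j\le i}\alpha_{ij}\mathbf v_j\Big),\qquad \mathbf h_i^\ell\coloneqq f^\ell(\mathbf h_i^{\ell-1}+\mathbf c_i).$$
The context $\mathbf c_i$ is zero when $Z_i=0$. The map $f^\ell$ is affine–ReLU–affine. Sums are exact, and the output of every affine map is rounded. Row $i$ *selects* $j$ if $U_{ij}>0$. A word is accepted if a designated output coordinate is positive at the last position.

All dimensions are positive. The *width* is the largest of $d$, the query and key dimensions, and the feed-forward hidden dimensions. A layer of width one has ten parameters: two each for the query, key, and value, and four for $f^\ell$.

*Average-hard attention* replaces $U_{ij}$ by $\delta$ when $S_{ij}$ is maximal in its row, and by $0$ otherwise.

## 3 PREFIX COUNTS AND DISJOINTNESS

In a binary word, the *address* $a_i$ of a position carrying $0$ is the number of ones before it. Positions carrying $1$ or BOS have address $0$.

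Fix positive integers $M,B,C$ and integer cutoffs $0\le r_1<\cdots<r_M<B$. Put $r_0\coloneqq-1$.

**Definition 2 (Table and query words).** For $F,G\subseteq[M]$, let $t_y\coloneqq10$ if $y\in F$ and $t_y\coloneqq01$ otherwise. Define
$$u_F\coloneqq0^{7B-1}\prod_{y=1}^M\Big(1^{r_y-r_{y-1}-1}\,0^{7C-1}\,t_y\Big)\;1^{B-r_M-1},\qquad v_G\coloneqq\prod_{y=1}^M\Big(1^C\,0^{\mathbb 1\{y\in G\}}\Big)\;1^{M+1-|G|}.$$

The word $u_F$ contains exactly $B$ ones. For $y\in G$, we call the zero in the $y$-th factor of $v_G$ the *probe* for $y$. Its address in $u_Fv_G$ is $B+Cy$. All words $u_Fv_G$ have the same length
$$N\coloneqq8B+(8C+1)M.\tag{1}$$

**Example ($M=B=2$, $C=1$).** With cutoffs $0,1$,
$$u_{\{1\}}=0^{13}\;\,0^610\;\,0^601,\qquad v_{\{1,2\}}=10\;\,10\;\,1.$$
The first probe has address $3$ and sees $23=8\cdot3-1$ positions of address $0$. The second has address $4$ and sees $32=8\cdot4$ positions of address at most $1$. A deficit of one thus signals membership in $F$.

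**Lemma 3.** *In $u_Fv_G$, the probe for $y$ sees exactly $8(B+Cy)-\mathbb 1\{y\in F\}$ positions of address at most $r_y$.*

*Proof.* BOS and the factor $0^{7B-1}$ contribute $7B$ positions. The visible ones contribute $B+Cy$. The $z$-th factor of the product in $u_F$ has $7C$ zeros. They have address $r_z$, except that the last has address $r_z+1$ when $z\in F$. Since the cutoffs increase strictly, these factors contribute $7Cy-\mathbb 1\{y\in F\}$. Probes have addresses above $B$ and contribute nothing. ■

We use two standard lower-bound arguments. The second is the fooling-set method (Birget, 1992).

**Proposition 4.** *Let $X$ be a language, and let $u_F,v_G,v'_y$ be any words indexed by $F,G\subseteq[M]$ and $y\in[M]$.*

*(a) If $u_Fv'_y\in X\iff y\in F$, then $\mathrm{dfa}(X)\ge2^M$.*

*(b) If $u_Fv_G\in X\iff F\cap G=\varnothing$, then $\mathrm{nfa}(X)\ge2^M$.*

*Proof.* In (a), any two prefixes $u_F$ are separated by some $v'_y$. In (b), choose an accepting run on each $u_Fv_{[M]\setminus F}$. If the runs for $F$ and $F'$ share a state after their prefixes, both crossed words are accepted. Then $F\subseteq F'$ and $F'\subseteq F$. ■

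## 4 A WIDTH-ONE RECOGNIZER

**Theorem 5 (Width-one lower bounds).** *Let $M,s,p$ be positive integers with*
$$s\ge10,\qquad 72sM\le2^s,\qquad p\ge s+\log s+2.\tag{2}$$
*There are softmax transformers $T_2$ and $T_3$ over $\{0,1\}$, of width one, number format $\mathbb F_{p,s}$, and depths two and three, such that*
$$\mathrm{dfa}(L(T_2))\ge2^M,\qquad \mathrm{nfa}(L(T_3))\ge2^M.$$
*For every sufficiently large $p$, one can take $M=\Omega(2^p/p^2)$.*

For instance, $(p,s,M)=(32,25,18641)$ satisfies (2).

**How the construction works.** Stage 1 computes addresses, Stage 2 evaluates the count in Lemma 3, and Stage 3 checks that no probe has a deficit. No stage checks the input format, because Proposition 4 concerns only the test words.

Let $\sigma$ be the least grid point with $\mathrm{round}(e^\sigma)>0$. Set $B\coloneqq7Q/64$ and $C\coloneqq s+1$, and define $N$ by (1). Embed BOS and $0$ as $0$, and embed $1$ as $-2$. The following table specifies $T_3$, where $h$ is the incoming scalar state. Its first two layers form $T_2$.

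| Layer | Query | Key | Value | $f^\ell(x)$ |
|---|---|---|---|---|
| 1 | $0$ | $0$ | $-4h$ | $\mathrm{ReLU}(x)$ |
| 2 | $\sigma+h/8$ | $1+h/8$ | $-1$ | $\mathrm{ReLU}(x)$ |
| 3 | $1$ | $\sigma-h$ | $1$ | $\mathrm{ReLU}(x-N\delta)$ |

By (2), $(8C+1)M<9sM\le Q/8$. Hence
$$3Q/4<7B<N+1\le Q,\qquad B+CM\le Q/4.\tag{3}$$
Also $A\ge2s$. Every parameter and every rounded quantity below has magnitude less than $2s$, so no clipping occurs on the test words.

**Exact selection and counting.** The construction rests on the following properties of the quantizers.

**Lemma 6.** *Suppose $s\ge10$ and $A\ge2s$.*

*(a) We have $-s<\sigma\le-s/2$.*

*(b) Every grid point $x\le\sigma+1/4$ satisfies $\mathrm{round}(e^x)=\delta\,\mathbb 1\{x\ge\sigma\}$.*

*(c) Every real $m\in(2Q/3,Q]$ satisfies $\mathrm{round}(1/m)=\delta$.*

*Proof.* Both quantizers are monotone, send $[0,\delta/2)$ to $0$, and send $[\delta,3\delta/2)$ to $\delta$. This gives (c). Part (a) follows from $e^{-s}<\delta/2$ and $e^{-s/2}>\delta$. For (b), minimality of $\sigma$ gives $e^{\sigma-\delta}<\delta$. Thus $e^x<e^{1/4+\delta}\delta<3\delta/2$, and $\mathrm{round}(e^x)\le\delta$. By monotonicity, it is positive exactly when $x\ge\sigma$. ■

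**Cutoffs.** Stage 2 will give a query of address $a$ and a key of address $b$ the score
$$\psi(a,b)\coloneqq\mathrm{round}\big((\sigma+\delta a)(1+\delta b)\big).$$

**Lemma 7.** *For each integer $a\in[0,Q/4]$ there is an integer $r(a)\in[0,B)$ such that, for all integers $b\ge0$,*
$$\mathrm{round}(e^{\psi(a,b)})=\delta\,\mathbb 1\{b\le r(a)\}.$$
*If $a+C\le Q/4$, then $r(a+C)>r(a)$.*

*Proof.* Put $\mu_a\coloneqq-\sigma-\delta a$. Lemma 6(a) gives $4<\mu_a<s$, and
$$\psi(a,b)=\mathrm{round}\big(\sigma+\delta(a-\mu_ab)\big).$$
This score is nonincreasing in $b$ and at most $\sigma+1/4$. It is at least $\sigma$ when $b\le a/\mu_a$, and at most $\sigma-\delta$ when $b\ge(a+1)/\mu_a$. Let $r(a)\ge0$ be the largest integer $b$ with $\psi(a,b)\ge\sigma$. Lemma 6(b) gives the stated weights, and
$$\frac a{\mu_a}-1<r(a)<\frac{a+1}{\mu_a}.$$
In particular, $r(a)<Q/16+1/4<B$. Finally, $\mu_{a+C}<\mu_a<s$ implies
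$$r(a+C)>\frac{a+1+s}{\mu_a}-1>\frac{a+1}{\mu_a}>r(a).\qquad■$$

*Proof of Theorem 5.* Use Definition 2 with $r_y\coloneqq r(B+Cy)$. These cutoffs are admissible by (3) and Lemma 7. Consider an input $u_Fv_G$.

*Stage 1: addresses.* Let $\kappa_i$ count the visible ones. By (3), $\kappa_i\le Q/4$. Attention is uniform, ones have value $8$, and other positions have value $0$. If $\kappa_i>0$, then $7B<i+1\le Q$, so every coefficient is $\delta$ by Lemma 6(c). The context is therefore $8\delta\kappa_i$, and this also holds when $\kappa_i=0$. Since $8\delta\kappa_i\le2$, the ReLU returns zero at every position carrying $1$. Consequently, at every position,
$$h_i^1=8\delta a_i.$$

*Stage 2: deficits.* The scores are $\psi(a_i,a_j)$. By Lemma 7, row $i$ gives weight $\delta$ to the visible positions of address at most $r(a_i)$, and zero to the others. Let $m_i$ be the number selected.

If $a_i=0$, then $h_i^1=0$ and the context is nonpositive, so $h_i^2=0$. If $a_i>0$, the row selects the first $7B$ positions and the $a_i$ visible ones. Thus $7B+a_i\le m_i\le Q$. By Lemma 6(c), the context is $-\delta m_i$, and
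$$h_i^2=\delta\,\mathrm{ReLU}(8a_i-m_i).$$
If $i$ is not a probe, then $a_i\le B$, so $m_i\ge8a_i$ and $h_i^2=0$. At the probe for $y$, Lemma 3 gives
$$h_i^2=\delta\,\mathbb 1\{y\in F\}.$$
Put $v'_y\coloneqq1^{Cy}0$, the prefix of $v_{\{y\}}$ ending at its probe. By causality, $T_2$ accepts $u_Fv'_y$ exactly when $y\in F$. Proposition 4(a) gives the DFA bound.

*Stage 3: disjointness.* Exactly $|F\cap G|$ positions have key $\sigma-\delta$. All others have key $\sigma$. The last row therefore selects $N+1-|F\cap G|$ positions, each with weight $\delta$. This number lies in $[7B,Q]$, so their coefficients are $\delta$. The last symbol is $1$, whence $h_N^2=0$ and
$$h_N^3=\delta\,\mathrm{ReLU}(1-|F\cap G|).$$
Proposition 4(b) gives the NFA bound.

For the final claim, take $s\coloneqq p-\lceil\log p\rceil-2$ and $M\coloneqq\lfloor2^s/(72s)\rfloor$. ■

## 5 OPTIMAL SUCCINCTNESS AND LOGICAL DESCRIPTIONS

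### 5.1 Automata and minimal depth

**Theorem 8 (Optimal automata succinctness).** *As $S\to\infty$,*
$$\log\log\mathsf D(S)=\frac S{23}\pm O(\log S),\qquad \log\log\mathsf N(S)=\frac S{33}\pm O(\log S).$$
*The lower bounds are attained at width one, with depths two and three respectively.*

The upper bounds need two propositions, proved in Appendix A.1. Both also hold for average-hard attention. The first is the simulation of Anonymous (2026, Proposition 9), restricted to the vectors that can occur.

**Proposition 9.** *Let $T$ have depth $L$, let $V_\ell$ be the set of vectors $\mathbf h_i^\ell$ occurring on some input, and put $K\coloneqq2^{p+s}$. Then*
$$\mathrm{dfa}(L(T))\le2(K+1)^{|V_0|+\cdots+|V_{L-1}|}.$$

**Proposition 10 (Smaller architectures).** *Let $S=|T|$, over any alphabet.*

*(a) If $T$ has one layer, then $\mathrm{dfa}(L(T))\le2^{O(S)}$.*

*(b) If $T$ has two layers, then $\mathrm{nfa}(L(T))\le2^{O(S)}$.*

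*(c) If the alphabet is unary, then $\mathrm{dfa}(L(T))\le2^{O(S)}$ at every depth.*

Part (b) explains why the two depth thresholds differ. Only one row of the last layer affects acceptance, and an NFA can guess the query of that row in advance.

*Proof of Theorem 8.* The transformers $T_2$ and $T_3$ have description lengths $23p+O(\log p)$ and $33p+O(\log p)$. Taking the largest $p$ that fits in $S$ bits gives the lower bounds by Theorem 5.

For the upper bounds, let $\lambda\in\{2,3\}$, and suppose that $T$ has depth $L\ge\lambda$ and $|T|\le S$. Let $g_\ell$ be the hidden dimension of $f^\ell$, and put $t\coloneqq\max_\ell\min\{d,g_\ell\}$. The output of layer $\ell$ consists of $d$ grid values and is determined by $g_\ell$ rounded activations. Hence $|V_\ell|\le2^{pt}$ for $\ell\ge1$, while $|V_0|\le3$.

The number of parameters in layer $\ell$ is at least
$$2(d+1)+d(d+1)+g_\ell(d+1)+d(g_\ell+1)=d^2+6d+3+(g_\ell-1)(2d+1).$$
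The embeddings contribute $3d$. Since $d\ge t$ and some $g_\ell\ge t$, the total is at least
$$3t+\lambda(t^2+6t+3)+(t-1)(2t+1)=(10\lambda+3)t+(t-1)\big(\lambda(t-3)+2t+1\big).$$
The last product is zero for $t=1$, equals $5-\lambda$ for $t=2$, and is positive for $t\ge3$. Thus $pt\le S/(10\lambda+3)$. Using $K+1\le2^{2p}$ and $Lp\le S$, Proposition 9 gives
$$\log\mathrm{dfa}(L(T))\le1+2p\,(3+L2^{pt})=O\big(S\,2^{S/(10\lambda+3)}\big).$$
Use $\lambda=2$ for DFAs and $\lambda=3$ for NFAs. Proposition 10 covers the smaller depths. ■

The precision in Theorem 5 is also nearly optimal. At width one and constant depth, Proposition 9 gives $\log\mathrm{dfa}(L(T))=O(p2^p)$. Forcing $2^{2^n}$ states therefore requires $p\ge n-\log n-O(1)$.

### 5.2 Other arithmetic and average-hard attention

Theorem 5 uses rounding deliberately. A linear top exponent at depths two and three can be obtained without it. Call an arithmetic *faithful* if each occurrence of $\mathrm{round}(x)$, for $x$ within the grid's range, returns a real number in $[\delta\lfloor Qx\rfloor,\delta\lceil Qx\rceil]$ by some deterministic rule. Both quantizers are faithful, and so is exact real arithmetic.

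**Theorem 11 (Arithmetic robustness).** *For every $n\ge1$ there are transformers $T'_2,T'_3$ over $\{0,1,\#\}$, of width five, description length $O(n)$, and depths two and three, such that*
$$\mathrm{dfa}(L(T'_2))\ge2^{2^n},\qquad\mathrm{nfa}(L(T'_3))\ge2^{2^n}.$$
*The same weights work under every faithful arithmetic, with softmax or average-hard attention.*

Appendix A.2 gives the proof. Together with Propositions 9 and 10, this shows that fixed-precision average-hard attention has worst-case cost $2^{2^{\Theta(S)}}$ and the same two depth thresholds.

### 5.3 C-RASP$_+$ and LTL

We use two known translations. A C-RASP$_+$ program of size $m$, with shared definitions and binary constants, has a DFA with $2^{O(m)}$ states (Anonymous, 2026, Lemma 11). An LTL formula of size $m$ over finite words has an NFA with $2^{O(m)}$ states (De Giacomo & Vardi, 2013).

**Corollary 12.** *Take $M=\Omega(2^p/p^2)$ in Theorem 5. Every C-RASP$_+$ program for $L(T_2)$ has size at least $2^{S/23-O(\log S)}$, where $S=|T_2|$. Every LTL formula for $L(T_3)$ has size at least $2^{S/33-O(\log S)}$, where $S=|T_3|$.*

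*Proof.* In both cases $2^M\le2^{O(m)}$, so $m=\Omega(2^p/p^2)$. ■

## 6 COMPLEXITY OF NONEMPTINESS

The nonemptiness problem takes a transformer $T$, including its alphabet, and asks whether $L(T)\ne\varnothing$.

**Theorem 13 (Nonemptiness by depth).** *Nonemptiness of fixed-precision softmax transformers is NP-complete at depth one, PSPACE-complete at depth two, and NEXP-complete at depth three. At depth three, hardness holds for a fixed alphabet and a fixed width.*

*Proof outline.* One layer can test linear inequalities on the letter counts of the whole word. Two layers can test them on every prefix, which suffices to follow a space-bounded computation. With three layers, the inequalities may also involve the counts $W$ positions earlier. A telescoping encoding turns those counts into the tile below the current cell of a $W\times W$ grid. The upper bounds follow from the simulations of Section 5.1 and polynomial-time evaluation of rounded exponentials. Appendices A.3 and A.4 give the full proof. ■

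## 7 RELATED WORK AND CONCLUSION

**Succinctness and automata.** The closest work is Anonymous (2026). We take from it the model, the size measure, the histogram simulation, the accumulator bounds, and the plan of storing a Boolean table in a prefix. Our witnesses recognize different languages, so we do not improve the description length of its consistency language. Li & Cotterell (2025) characterize fixed-precision attention by partially ordered automata. Yang et al. (2026) and Henry et al. (2026) bound the lengths of distinguishing words. The latter also give two-layer examples of fixed width whose automaton height is linear in the number of representable values. Theorem 5 makes the state count nearly exponential in that number.

**Retrieval and precision.** Recovering position by attending uniformly to a prefix containing BOS appears in Kazemnejad et al. (2023). Retrieval by a score that peaks at a computed index is also standard (see Barceló et al., 2024). Theorem 11 combines these ideas. Chakrabarti et al. (2026) prove sharp precision thresholds for equality testing.

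**Decision problems.** Sälzer et al. (2025) obtain NEXP-hardness with average-hard attention and positional encodings. Our depth-three reduction starts from the fixed tile set of Gottesman & Irani (2013). The depth-two reduction adapts the classical simulation of space-bounded machines by Petri nets (Jones et al., 1977). Our reductions at depths one and two use alphabets that grow with the instance.

**Conclusion.** Up to a logarithmic term in the top exponent, transformers with a single scalar per position are as succinct over automata as transformers of any shape. The second layer makes deterministic simulation doubly exponential, and the third does the same for nondeterministic simulation.

## A PROOFS AND CONSTRUCTIONS

### A.1 Simulation by automata

Every weight $U_{ij}$ is less than $A=2^p\delta/2$. Therefore
$$Z\ge2^p\quad\Longrightarrow\quad\mathrm{round}(U_{ij}/Z)=0.\tag{4}$$

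*Proof of Proposition 9.* For each $\ell<L$, store how often each vector of $V_\ell$ has occurred, capping the counts at $K$. Given a query, the histogram determines the weight of each vector present. If a vector of positive weight has count $K$, then $Z_i\ge K\delta=2^p$, and the context is zero by (4). Otherwise all relevant counts are exact and determine the context.

On a new symbol, process the layers in order. At each layer, insert the current input vector into its histogram and then compute the output vector. Earlier vectors do not change, by causality. One more bit records acceptance, and processing BOS gives the initial state. ■

*Proof of Proposition 10.* (a) Apply Proposition 9, using $|V_0|\le|\Sigma|+1$ and $p(|\Sigma|+1)\le S$.

(b) The NFA first guesses the last position's vector $\mathbf h^*\in\mathbb F_{p,s}^d$ after layer 1. It also guesses $Z^*\in\delta\mathbb Z\cap[0,2^p]$, intended as the last denominator of layer 2 capped at $2^p$.

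It computes each $\mathbf h_j^1$, starting with BOS, from the capped histogram of embeddings. From $\mathbf h^*$ and $\mathbf h_j^1$ it obtains the weight $U_j$ and value $\mathbf v_j$ in layer 2. It stores the latest $\mathbf h_j^1$ and the two running sums
$$\min\Big\{2^p,\sum_jU_j\Big\},\qquad\sum_j\mathrm{round}(U_j/Z^*)\,\mathbf v_j.$$
The second sum is taken to be zero if $Z^*=0$. The run aborts if a coordinate of that sum leaves $[-2A,2A]$. It accepts if the latest vector is $\mathbf h^*$, the first sum is $Z^*$, and the output computed from $\mathbf h^*$ and the rounded second sum is positive.

When the guesses are correct, (4) shows that the coefficients are the true ones. Hence every accepted word lies in $L(T)$. Conversely, both quantizers satisfy $\mathrm{round}(x)\le2x$ for $x\ge0$. The true coefficients thus sum to at most $2$, so the run with correct guesses never aborts.

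The second sum has coordinates in $\delta^2\mathbb Z\cap[-2A,2A]$. A state therefore occupies $O(p(|\Sigma|+d))=O(S)$ bits. For average-hard attention, also guess the maximum score and verify that it is attained and never exceeded.

(c) With one letter, the histograms evolve by iterating a single map, and no counter decreases. They reach a fixed point within $K\sum_{\ell<L}|V_\ell|=2^{O(S)}$ steps. The acceptance bit is constant from the next step onward. ■

### A.2 Faithful arithmetic

*Proof of Theorem 11.* Put $M\coloneqq2^n$, $R\coloneqq8M\ge16$, and $\Lambda\coloneqq R^5$. Choose the format with $\delta=R^{-10}$ and $A=R^6$, so $p=O(n)$.

**Test words.** For $m\in[R]$, call position $m^2-1$ *slot* $m$. Slot 1 is BOS. Each other slot carries a bit $b_m$, and the positions between slots carry $\#$. For $y\in[M]$, set
$$b_{2M+2y}\coloneqq\mathbb 1\{y\in F\},\qquad b_{4M+4y}\coloneqq\mathbb 1\{y\in G\}.$$
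All other bits are zero. In this proof, $u_F$ is the word through slot $4M$, and $v_G$ is the remainder through slot $R$. Every slot carrying $1$ is even. Moreover, $b_m=b_{m/2}=1$ holds exactly when $m=4M+4y$ with $y\in F\cap G$.

**Stage 1: points on a parabola.** The embedding is $(\iota_i,\chi_i,\beta_i,0,0)$, where the three indicators test for BOS, a symbol other than $\#$, and the symbol $1$. Uniform attention writes the averages of $\chi$ and $\iota$ into the last two coordinates. The feed-forward map is ReLU. The exact averages are
$$\xi_i=\frac{\lfloor\sqrt{i+1}\rfloor}{i+1},\qquad\zeta_i=\frac1{i+1}\ge\xi_i^2.$$
At slot $m$ they equal $1/m$ and $1/m^2$. Faithful arithmetic preserves the indicators. There are at most $R^2$ positions, so the averages have error at most $(R^2+4)\delta\le\epsilon\coloneqq2R^{-8}$, including one further rounding in the next query map.

**Stage 2: retrieval.** Use query $(1,\xi_i,\zeta_i)$, key $-\Lambda(\zeta_j+1-\chi_j,\,-4\xi_j,\,4)$, and value $\beta_j$. The exact score is
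$$-\Lambda(\zeta_j-4\xi_i\xi_j+4\zeta_i+1-\chi_j)\le-\Lambda\big((\xi_j-2\xi_i)^2+1-\chi_j\big),$$
with equality when both positions are slots. The computed score differs from it by at most $14\Lambda\epsilon+5\delta<1$. Keys and scores have magnitude at most $7\Lambda<A$, and scores are below $1$, so nothing overflows.

Suppose $i$ is an even slot $m$. The exact score is $0$ at slot $m/2$. It is at most $-\Lambda/R^4=-R$ at other slots and at most $-\Lambda$ at each $\#$. Thus slot $m/2$ is the unique maximizer of the computed scores. Under softmax, its weight exceeds $1/3$, while all other weights total at most $R^2(e^{1-R}+\delta)<10^{-3}$. Rounding the coefficients and context adds error at most $(R^2+1)\delta$. Under either attention rule, the context $c_i$ is therefore within $1/10$ of $b_{m/2}$. In every other row, $0\le c_i\le11/10$, because the values are Boolean.

Write $c_i$ into the coordinate of $\beta_i$. Let the feed-forward map output
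$$\phi_i\coloneqq\mathrm{ReLU}(\beta_i+c_i-3/2)$$
in one coordinate and zero in the others. Then $\phi_i\in(1/3,1]$ at slots with $b_m=b_{m/2}=1$, and $\phi_i=0$ elsewhere. This defines $T'_2$. Proposition 4(a) applies, with $v'_y$ the prefix of $v_{\{y\}}$ ending at slot $4M+4y$.

**Stage 3: disjointness.** Average $\phi$ uniformly into a free coordinate. At the last position, the context $c$ is zero if $F\cap G=\varnothing$. Otherwise $c\ge(R^{-2}-\delta)(1/3-\delta)-\delta>\delta$. Output $\mathrm{ReLU}(\delta-c)$ and apply Proposition 4(b). ■

### A.3 Rounded exponentials in polynomial time

Anonymous (2026, Lemma 27) evaluates $\mathrm{round}(e^x)$ in exponential time. Membership in NP and PSPACE needs a faster procedure. We obtain one from a transcendence estimate, a method familiar in computer arithmetic (Lefèvre et al., 1998).

**Lemma 14.** *For $x\in\mathbb F_{p,s}$, the value $\mathrm{round}(e^x)$ is computable in time polynomial in $p$. So is $\sigma$.*

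*Proof.* We use the following case of Nesterenko & Waldschmidt (1996, Theorem 1). There is an absolute constant $c$ such that
$$|e^x-\gamma|\ge2^{-cp^2}$$
whenever $x,\gamma$ are rationals whose numerators and denominators have magnitude at most $2^p$, with $0<|x|\le p$ and $\gamma>0$. In their notation, take $\theta=\beta=x$, $\alpha=\gamma$, $D=1$, $E=e$, and $A=B=e^p$.

If $x>p$, the result is the top grid point. If $x<-p$, it is zero. The case $x=0$ is immediate. Otherwise, the estimate applies to every positive grid point and every positive midpoint of adjacent grid points. Approximating $e^x$ within $2^{-cp^2-1}$ therefore determines its rounding. The Taylor series gives this accuracy in polynomial time. Binary search then finds $\sigma$. ■

### A.4 Counting systems and nonemptiness

Let $\mathbf e_i$ be the one-hot vector of $w_i$, with $\mathbf e_0=\mathbf 0$, and let $\iota_i\coloneqq\mathbb 1\{i=0\}$. Put $\mathbf n_i\coloneqq\mathbf e_1+\cdots+\mathbf e_i$, with $\mathbf n_i=\mathbf 0$ for $i\le0$. The position $i$ is the sum of the coordinates of $\mathbf n_i$.

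A *counting system* has an alphabet, integers $1\le W\le N$, and two lists of affine inequalities with integer coefficients. All numbers are written in binary. The *invariants* involve $\mathbf e_i,\mathbf n_i,\mathbf n_{i-W}$. The *final conditions* involve $\mathbf n_{|w|}$. A *solution* is a word of length at most $N$ that satisfies the invariants at all $1\le i\le|w|$ and satisfies the final conditions.

**Lemma 15.** *From a counting system one can construct, in polynomial time, a three-layer softmax transformer accepting exactly its solutions. Its width is linear in the number of letters and inequalities. Two layers suffice if $\mathbf n_{i-W}$ does not occur.*

*Proof.* Add the invariant $i\le N$. Choose the least $s\ge10$ with $Q\ge5(N+1)$. Choose $p$ so that $A\ge2s$ and the range contains every parameter and every value computed below at positions $i\le N+1$. Polynomially many bits suffice, and Lemma 14 supplies $\sigma$. The embedding stores $(\iota_i,\mathbf e_i)$. Each context is written into fresh coordinates. All stored coordinates are nonnegative, so ReLU units can copy them.

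*Exact sums.* Consider a row $i\le N+1$ in which BOS has score $-1/4$ and all other scores are at most $\sigma+1/4$. The weight of BOS lies in $[0.77,0.79]$. By Lemma 6(b), the other weights are $0$ or $\delta$ and total at most $1/5$. Hence $2/3<Z_i\le1$. By Lemma 6(c), each selected position other than BOS has coefficient $\delta$. With values $Q\mathbf e_j$, the context is the exact vector of letter counts over the selected positions.

*Counts.* The first layer gives score $-1/4$ to BOS and $\sigma$ to all other positions, and so computes $\mathbf n_i$. The second layer uses
$$\mathbf q_i\coloneqq(1,\delta i),\qquad\mathbf k_j\coloneqq\big(-\iota_j/4+(\sigma-\delta W)(1-\iota_j)-\delta j,\;1-\iota_j\big).$$
Its score is $-1/4$ at BOS and $\sigma+\delta(i-W-j)\le\sigma+1/4$ elsewhere. It therefore computes $\mathbf n_{i-W}$. Omit this layer if that vector is unused.

*Violations.* Write each inequality as $g\le0$. In each invariant, multiply the constant term by $1-\iota_i$, so that $g$ vanishes at BOS. The feed-forward map of the last counting layer computes
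$$b_i\coloneqq\sum_{\text{invariants }g}\mathrm{ReLU}(g),\qquad b'_i\coloneqq\sum_{\text{final conditions }g}\mathrm{ReLU}(g(\mathbf n_i)).$$
These are exact integers for $i\le N+1$, and they are nonnegative at all positions.

*Acceptance.* The last layer attends uniformly with values $\iota_j-b_j$ and outputs $\mathrm{ReLU}(c_i-b'_i)$. If $|w|>N$ or an invariant fails, then $b_j\ge1$ for some $j\le N+1$. The values then have nonpositive sum, and the word is rejected. Otherwise the last context is $\mathrm{round}(1/(|w|+1))\in(0,1]$. The word is then accepted exactly when $b'_{|w|}=0$. ■

*Proof of Theorem 13.*

**Membership.** At depth one, guess the last symbol and the letter counts capped at $K$, or guess the empty word. These data have polynomial size. They are realized by a word whenever the last symbol has positive count. They determine the output, which Lemma 14 lets us compute in polynomial time. This gives NP.

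At depth two, the NFA of Proposition 10(b) has states of $O(S)$ bits and transitions checkable in polynomial time. Reachability of an accepting state is thus in NPSPACE $=$ PSPACE.

At depth three we use the argument of Anonymous (2026, Corollary 10). A nonfinal symbol that changes no histogram can be deleted without changing the output. A shortest accepted word therefore has length $2^{O(S)}$. It can be guessed and evaluated in exponential time.

**Hardness at depth one.** We reduce from 0–1 integer programming (Karp, 1972). Take one letter per variable and write all constraints, including the upper bounds of $1$, as $g(\mathbf n)\le0$. Choose $Q>|\Sigma|$ and a sufficiently large range. Uniform attention with values $(\iota_j,\mathbf e_j)$ returns exactly $\alpha(1,\mathbf n)$, where $\mathbf n=\mathbf n_{|w|}$ and $\alpha=\mathrm{round}(1/(|w|+1))$. Its entries are at most $2$ at every length.

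Each $\alpha g(\mathbf n)$ is an integer linear form in this context. The feed-forward map can thus output
$$\mathrm{ReLU}(\alpha)-\sum_g\mathrm{ReLU}(\alpha g(\mathbf n)).$$
By integrality, this is positive exactly when $\alpha>0$ and all constraints hold. Every feasible vector gives a word of length at most $|\Sigma|$, for which $\alpha>0$.

**Hardness at depth two.** Take a deterministic Turing machine with a polynomial space bound, together with its input. Encode a configuration as a Boolean vector, with one coordinate for each pair (state, head position) and one for each pair (cell, tape symbol). Let $\mathbf x_0$ encode the initial configuration.

A letter $a$ specifies a transition and a head position at which the move stays within the space bound. Let $\mathrm{pre}(a)$ mark the two coordinates that the move requires. Let $\mathrm{post}(a)$ mark the two that replace them. The vector
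$$\mathbf x_i\coloneqq\mathbf x_0+\sum_{j=1}^i\big(\mathrm{post}(w_j)-\mathrm{pre}(w_j)\big)$$
is affine in $\mathbf n_i$. Impose the coordinatewise invariant $\mathbf x_i\ge\mathrm{post}(w_i)$, which is equivalent to $\mathbf x_{i-1}\ge\mathrm{pre}(w_i)$. By induction, it holds throughout exactly when the word is a run. The final condition says that the coordinates of accepting states sum to at least one. Let $N$ bound the number of configurations, and apply the two-layer case of Lemma 15.

**Hardness at depth three.** Gottesman & Irani (2013, Definition 2.1 and Theorem 2.2) give a fixed tile set $\mathcal T$, relations $\mathcal H,\mathcal V\subseteq\mathcal T^2$, and a tile $t_*$ for which the following problem is NEXP-complete. Given $W$ in binary, decide whether a $W\times W$ grid has a tiling with all (left, right) pairs in $\mathcal H$, all (lower, upper) pairs in $\mathcal V$, and $t_*$ in the four corners.

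List the cells row by row from the bottom, each row from left to right, and put $N\coloneqq W^2$. A letter carries a tile $t$, a claimed predecessor $t'\in\mathcal T\cup\{\bot\}$, a bit $\rho$, and one label from $\{<,=,>\}$ for each corner. We allow $\rho=0$ only if $(t',t)\in\mathcal H$. We allow a label $=$ only if $t=t_*$. This alphabet is independent of $W$.

Let $\mathbf 1_t$ be the one-hot vector of $t$, with $\mathbf 1_\bot=\mathbf 0$. The vector $\mathbf x_i\coloneqq\sum_{j=1}^i(\mathbf 1_{t_j}-\mathbf 1_{t'_j})$ is linear in $\mathbf n_i$. Impose the following invariants.

1. Require $\mathbf x_i=\mathbf 1_{t_i}$. By induction, this is equivalent to $t'_1=\bot$ and $t'_i=t_{i-1}$ for $i>1$.
2. Require $0\le W\sum_{j=1}^i\rho_j-i\le W-1$. Then $\rho_i=1$ exactly at the start of a row. With item 1 and the choice of alphabet, this enforces the horizontal constraints.
3. For $(t,u)\notin\mathcal V$, require $\mathbf x_{i-W}(t)+\mathbb 1\{t_i=u\}\le1$. By item 1, this enforces the vertical constraints. It is vacuous in the bottom row.
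4. For each corner index $k\in\{1,W,N-W+1,N\}$, let $\gamma$ be the current letter's label for that corner. Require $i\le k-1+N\,\mathbb 1\{\gamma\text{ is not }<\}$ and $i\ge(k+1)\,\mathbb 1\{\gamma\text{ is }>\}$. At $i=k$ only the label $=$ is possible, so $t_k=t_*$. At any other position, one of the labels $<$ and $>$ is possible.

With the final condition $|w|\ge N$, the system has a solution exactly when the grid can be tiled. The numbers of letters and inequalities are constants. Lemma 15 therefore gives a three-layer transformer of fixed width. ■
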